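# Counting Stochastic Steady States in Nonconvex Optimal Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of stochastic steady states (ergodic distributions with capital bounded away from zero) in the smooth one-sector growth model with a nonconvex technology and a compact state space. Shocks are either independent over time, or multiply production and follow a stochastically increasing Markov process with a positive transition density. We define modified golden rules by a spectral radius. If there are finitely many, every steady state straddles one of them and no two straddle the same one, whatever the strictly concave utility function with an Inada condition. An S-shaped technology therefore has at most two steady states. With independent shocks it has at most one, which extends the uniqueness part of the Dechert–Nishimura theorem to uncertainty. Independence matters: for every discount factor and every positively correlated two-state chain with positive transition probabilities, some S-shaped economy with small shocks has two.

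# 1 Introduction

The work of Skiba [21] and Dechert and Nishimura [5] made the one-sector model with increasing returns the standard account of poverty traps under optimal saving. Without uncertainty, its possible long-run outcomes can be read off the technology. Every positive steady state solves the modified golden rule $\beta f'(k)=1$. If $f$ is S-shaped there are at most two solutions, and only the larger can be stable. Preferences decide which candidate is reached, but they cannot add candidates.

With bounded shocks, no such description has been available, to our knowledge. The uniqueness proof of Brock and Mirman [3] uses the fact that consumption rises with wealth. That fact is lost along with concavity of the value function. When shocks are serially correlated, investment also need not rise with the shock, so the theory of monotone Markov processes does not apply directly.

Morand, Reffett and Tarafdar [17] develop envelope theorems for nonconvex problems, and this model is their first application. They obtain monotone investment under a joint curvature restriction on utility and technology, and they suggest that the resulting Euler equation should lead to a theory of stochastic stability with Markov shocks. We take up the question behind that suggestion: how many long-run outcomes can a nonconvex stochastic economy have, and where are they?

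Our answer holds under Assumptions 1–5 below. These require smooth primitives, a compact state space, a positive transition density, and finitely many golden rules. Serially correlated shocks must be stochastically increasing and must multiply production. We need no curvature restriction, no interiority assumption, and no density with respect to Lebesgue measure.

1. Each stochastic steady state straddles its own modified golden rule (Theorem 10). Their number is thus bounded independently of the utility function.
2. With an S-shaped technology and independent shocks, there is at most one steady state (Corollary 11). When it exists, it attracts every path that starts above a random critical stock (Theorem 14).
3. With positively correlated two-state shocks, however weak the correlation, the first bound is attained for every even number of golden rules (Theorem 15). In particular, an S-shaped economy can have a second, poorer steady state around the golden rule that is unstable without uncertainty.
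4. With multiplicative Markov shocks, an Inada condition on production and a single golden rule, the economy is globally stable (Theorem 13).

The method is a maximum principle. The envelope inequalities say that marginal utility, divided by a suitable eigenfunction, is a weighted average of its own future values. The weights sum to more than one when capital is productive and to less than one when it is not. Looking at the extreme values over an invariant set then shows that the set contains stocks of both kinds.

# 2 Existing Literature

For concave technologies and independent shocks, global stability is due to Brock and Mirman [3] and Mirman and Zilcha [15]. They evaluate the Euler equation at the ends of an invariant interval, where concavity places the extreme values of marginal utility. Our maximum principle descends from that argument but does not need to know where the extremes are. Correlated shocks in concave models are studied by Donaldson and Mehra [6], Hopenhayn and Prescott [10], and Foss, Shneer, Thomas and Worrall [8].

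For deterministic nonconvex models, the basic results are in [5], Amir, Mirman and Perkins [1], and Kamihigashi and Roy [11]. We borrow the gain function of [11] in Section 5.3. Majumdar, Mitra and Nyarko [14] treat independent shocks and obtain a unique invariant distribution when production is sufficiently random. Mitra and Roy [16] give conditions for extinction and conservation. Olson and Roy [20] survey this work. Nishimura and Stachurski [19] and Nishimura, Rudnicki and Stachurski [18] study shocks with a density and unbounded support, for which the economy is either globally stable or collapses. In these uniqueness results, large shocks supply the mixing. Our bounds hold for shocks of any size, including those too small to move the economy between regions.

Two tools come from elsewhere. Factoring marginal utility by a principal eigenfunction follows Hansen and Scheinkman [9], and spectral radius conditions appear in savings problems in Ma, Stachurski and Toda [13]. Convergence is proved by the splitting method of Dubins and Freedman [7]; see also [2], [8] and, for the current general theory, Kamihigashi and Stachurski [12]. That theory takes a mixing condition as given. Here we derive it from the technology.

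Section 3 sets out the model. Section 4 proves the counting theorem. Section 5 gives the applications, including the example that shows the bound is sharp. The appendix states the standard results we use.

# 3 Nonconvex Growth with Markov Shocks

Capital lies in $K=[0,\bar k]$. The shock lies in a compact set $Z\subset(0,\infty)$ with least and greatest elements $\underline z<\bar z$, and has transition function $Q$.

*Assumption 1: $0<\beta<1$. The utility function $u:K\to\mathbf R$ is continuous and strictly concave, with $u(0)=0$. It has a continuous positive derivative on $(0,\bar k]$, and $u'(0)=\infty$.*

*Assumption 2: The technology $f:K\times Z\to K$ is continuous, with $f(0,z)=0$. Its derivative $f_1$ in $k$ is continuous and positive on $(0,\bar k]\times Z$. For $k>0$, $f$ is strictly increasing in $z$ and $f_1$ is nondecreasing in $z$.*

*Assumption 3: $Q$ is stochastically increasing, and $Q(z,dz')=q(z,z')\nu(dz')$, where $\nu$ is a probability with support $Z$ and $q$ is continuous and positive.*

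*Assumption 4: Either (a) the shocks are iid, so that $q\equiv1$; or (b) $f(k,z)=z\phi(k)+(1-\delta)k$ with $0<\delta\le1$.*

The measure $\nu$ may be discrete, continuous or singular. The value function is the unique continuous solution of

$$V(k,z)=U(f(k,z),z),\qquad U(x,z)=\max_{0\le y\le x}\{u(x-y)+\beta W(y,z)\},\tag{3.0.1}$$

where $W(y,z)=\int V(y,z')Q(z,dz')$. Let $G(k,z)$ be the set of maximizers at $x=f(k,z)$. By Berge's theorem, $G$ has nonempty values and a closed graph. It is also monotone in output:

$$\text{if }x<x'\text{ and }y,y'\text{ attain }U(x,z),U(x',z),\text{ then }y\le y'.\tag{3.0.2}$$

Indeed, if $y>y'$, each choice is feasible at both outputs. Adding the two optimality inequalities gives $u(x-y)+u(x'-y')\ge u(x-y')+u(x'-y)$, contrary to strict concavity.

An *optimal policy* is a Borel selection $g$ of $G$. By (3.0.2) it is nondecreasing in $k$. It defines a Markov chain $(k_t,z_t)$ by $k_{t+1}=g(k_t,z_t)$. The shocks have a unique stationary law, whose density with respect to $\nu$ lies between $\min q$ and $\max q$. Statements about paths from a given $k_0$ refer to stationary shocks.

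**Definition 1** *Let $\mu$ be an ergodic invariant distribution of this chain on $(0,\bar k]\times Z$. Its range is the smallest closed interval that carries its capital marginal. We call $\mu$ a steady state if its range does not contain $0$.*

**Definition 2** *An interval $I=[a,b]\subset K$ with $a\le b$ and $b>0$ is viable if $G(k,z)$ meets $I$ for every $(k,z)\in I\times Z$. In that case $\Sigma(I)$ denotes the compact set of triples $(k,z,y)$ with $k\in I$ and $y\in G(k,z)\cap I$.*

By (3.0.2), viability can be checked at the endpoints:

$$\text{if }a<b,\text{ and }\max G(a,z)\ge a,\ \min G(b,z)\le b\text{ for all }z,\text{ then }[a,b]\text{ is viable.}\tag{3.0.3}$$

## 3.1 The Modified Golden Rule

For $k>0$, define an operator on continuous functions on $Z$ by

$$L_kh(z)=\beta\int f_1(k,z')h(z')Q(z,dz'),$$

and let $\theta(k)$ be its spectral radius. With iid shocks, $\theta(k)=\beta Ef_1(k,z)$. A *golden rule* is a solution of $\theta(k)=1$. It does not depend on $u$.

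*Assumption 5: There are finitely many golden rules.*

A *crossing* is a golden rule at which $\theta-1$ changes sign. It is a *downcrossing* if the change is from positive to negative as $k$ increases.

**Lemma 3** *Under Assumptions 1–4, there is a continuous $e>0$ on $Z$ such that $L_ke(z)-e(z)$ has the sign of $\theta(k)-1$ for all $k>0$ and all $z$. In case 4(b), this is the sign of $\phi'(k)-r^*$, for a constant $r^*>0$ that depends only on $\beta$, $\delta$ and $Q$.*

**Proof.** In case (a), take $e=1$. In case (b), let $\sigma(r)$ be the spectral radius of

$$T_rh(z)=\beta\int(rz'+1-\delta)h(z')Q(z,dz'),\qquad r>0.$$

Since $T_r\le T_{r'}\le(r'/r)T_r$ for $r<r'$, the function $\sigma$ is continuous. It lies between $\beta(r\underline z+1-\delta)$ and $\beta(r\bar z+1-\delta)$, so $\sigma(r^*)=1$ for some $r^*>0$. Jentzsch's theorem gives a continuous $e>0$ with $T_{r^*}e=e$. Then

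$$L_ke(z)-e(z)=\beta(\phi'(k)-r^*)\int z'e(z')Q(z,dz').$$

The claim follows because $\theta(k)$ lies between the minimum and the maximum of $L_ke/e$. ■

As $L_ke$ is continuous in $k$, there is a crossing strictly between any stock with $\theta<1$ and any stock with $\theta>1$. Assumptions 1–5 are maintained from here on.

## 3.2 Euler Inequalities

The following bounds are standard in form (see [1], [14], [17]). We state them so that they allow zero consumption.

**Lemma 4** *Let $y\in G(k,z)$ with $y>0$, and put $c=f(k,z)-y$. Let $y'(z')$ be any Borel selection of $G(y,z')$, and put $c'(z')=f(y,z')-y'(z')$. Then*

$$u'(c)\ge\beta\int f_1(y,z')u'(c'(z'))Q(z,dz'),\tag{3.2.1}$$

*with equality if $\inf c'>0$.*

**Proof.** Holding next period's investment fixed gives

$$V(y+\varepsilon,z')-V(y,z')\ge u\big(c'(z')+f(y+\varepsilon,z')-f(y,z')\big)-u(c'(z'))$$

whenever the first argument of $u$ is nonnegative. If $c=0$, (3.2.1) is trivial. If $c>0$, compare $y$ with $y+\varepsilon$, let $\varepsilon\downarrow0$, and apply Fatou's lemma. If $\inf c'>0$, small negative $\varepsilon$ is also allowed, and dominated convergence gives the reverse inequality. ■

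# 4 The Number of Stochastic Steady States

We first locate the viable intervals, and then relate them to invariant distributions.

## 4.1 A Lipschitz Bound

The Inada condition excludes zero consumption only if the marginal value of capital is finite. Without concavity this needs proof. The next lemma supplies it in the one case where we need it.

**Lemma 5** *Let $I=[a,b]$ be viable, with $a>0$. Suppose that $L_kh\le h$ for all $k\in I$, for some continuous $h>0$. Then consumption is bounded away from zero on $\Sigma(I)$.*

**Proof.** For $\tau>0$, $(k,z)\in I\times Z$ and $0\le\varepsilon\le f(k,z)$, put

$$\rho_\tau(k,z,\varepsilon)=\frac{U(f(k,z),z)-U(f(k,z)-\varepsilon,z)}{h(z)\varepsilon+\tau},\qquad m_\tau=\max\rho_\tau .$$

We claim that $m_\tau$ stays bounded as $\tau\downarrow0$. Suppose instead that $m_\tau\uparrow\infty$. Call $(k,z)$ *extremal* if there are $\tau_n\to0$, $(k_n,z_n)\to(k,z)$ in $I\times Z$, and $\varepsilon_n$, such that

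$$\rho_{\tau_n}(k_n,z_n,\varepsilon_n)/m_{\tau_n}\to1.$$

Extremal points exist by compactness. Fix one, with its sequences. Since $U$ is bounded, $\varepsilon_n\to0$. Choose $y_n\in G(k_n,z_n)\cap I$, and pass to a subsequence with $y_n\to y\in G(k,z)$.

If $f(k,z)-y>0$, the loss $\varepsilon_n$ could be taken out of consumption, and the ratios would be bounded. Hence consumption is zero, and $V(k,z)=\beta W(y,z)$.

Taking the loss out of investment gives, for large $n$,

$$\rho_{\tau_n}(k_n,z_n,\varepsilon_n)\le\int\rho_{\tau_n}(y_n,z',\varepsilon_n'(z'))\,w_n(z')\,\nu(dz'),$$

where

$$\varepsilon_n'(z')=f(y_n,z')-f(y_n-\varepsilon_n,z'),\qquad w_n(z')=\beta q(z_n,z')\frac{h(z')\varepsilon_n'(z')+\tau_n}{h(z_n)\varepsilon_n+\tau_n}.$$

Uniformly in $z'$, we have $\varepsilon_n'=(f_1(y_n,z')+o(1))\varepsilon_n$. So the weights $w_n$ are bounded below by a positive constant, and $L_{y_n}h\le h$ gives $\int w_n\,d\nu\le1+o(1)$.

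The ratios $\rho_{\tau_n}(y_n,z',\varepsilon'_n)/m_{\tau_n}$ are at most $1$. It follows that they tend to $1$ in $L^1(\nu)$, and almost everywhere along a subsequence. Thus $(y,z')$ is extremal for almost every $z'$. The supremum $v$ of $V$ over extremal points therefore satisfies $v\le\beta v$. This is impossible, because $V\ge u(f(a,\underline z))>0$ on $I\times Z$.

The claim is proved. Letting $\tau\downarrow0$, we find $C$ such that $W(y,z)-W(y-\varepsilon,z)\le C\varepsilon$ for $y\in I$ and $0\le\varepsilon\le a/2$. Zero consumption at a point of $\Sigma(I)$ would then imply $u(\varepsilon)\le\beta C\varepsilon$ for small $\varepsilon$, contrary to $u'(0)=\infty$. Compactness of $\Sigma(I)$ finishes the proof. ■

A first consequence is that capital cannot stand still.

**Lemma 6** *No single point $k>0$ is a viable interval.*

**Proof.** Suppose $k\in G(k,z)$ for all $z$. The function $m(z)=u'(f(k,z)-k)$ is strictly decreasing and is finite at $\bar z$. By Lemma 4,

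$$m(\bar z)\ge L_km(\bar z)>m(\bar z)\,L_k1(\bar z).$$

So $L_k1(\bar z)<1$. Assumptions 2 and 3 make $L_k1$ nondecreasing, so $L_k1<1$ on $Z$. By Lemma 5 with $h=1$, $m$ is bounded. The equality case of Lemma 4 now gives

$$m(\underline z)=L_km(\underline z)\le m(\underline z)\,L_k1(\underline z)<m(\underline z),$$

a contradiction. ■

## 4.2 A Maximum Principle

**Proposition 7** *Let $I=[a,b]$ be viable. Then $\theta<1$ at some positive point of $I$. If $a>0$, then also $\theta>1$ at some point of $I$, so $I$ has a crossing in its interior.*

**Proof.** Take $e$ from Lemma 3, and define the continuous function

$$M(k,z,y)=\frac{u'(f(k,z)-y)}{e(z)}$$

from $\Sigma(I)$ to $(0,\infty]$.

Suppose first that $\theta\ge1$ on $I\setminus\{0\}$. The minimum $m$ of $M$ is finite. Otherwise an optimal plan from $b$ would never consume, whereas $V(b,z)>0$.

Let $(k,z,y)$ be a minimizer. We check that $y>0$, which is clear if $a>0$. If $a=0$, integrating $L_se\ge e$ over $s\in(0,\varepsilon)$ gives $\int f(\varepsilon,z')Q(z,dz')\ge C\varepsilon$ for some $C>0$. Therefore

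$$W(\varepsilon,z)/\varepsilon\ge Cu'(f(\varepsilon,\bar z))\to\infty\quad\text{as }\varepsilon\downarrow0,\tag{4.2.1}$$

and zero investment is not optimal.

Apply Lemma 4 with a selection $y'(z')\in G(y,z')\cap I$:

$$me(z)\ge\beta\int f_1(y,z')M(y,z',y'(z'))e(z')Q(z,dz')\ge mL_ye(z)\ge me(z).\tag{4.2.2}$$

Equality holds throughout. Hence $y$ is a golden rule, and $(y,z',y'(z'))$ is a minimizer for almost every $z'$. The set of minimizers is compact and $\nu$ has full support. So for *every* $z'$ there is a minimizer of the form $(y,z',y')$.

Let $Y$ be the set of third coordinates of minimizers. It is finite by Assumption 5. Since $u'$ is strictly decreasing, all minimizers with shock $z'$ have the same consumption $c^*(z')$. The strictly increasing map $y\mapsto f(y,z')-c^*(z')$ thus sends the finite set $Y$ into itself, and must be the identity there. Hence $y\in G(y,z')$ for all $y\in Y$ and all $z'$, contrary to Lemma 6.

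Now suppose that $a>0$ and $\theta\le1$ on $I$. By Lemma 5, $M$ is bounded and Lemma 4 holds with equality. Let $m$ be the maximum of $M$. At a maximizer, (4.2.2) holds with the inequalities reversed, and the same argument contradicts Lemma 6. ■

## 4.3 Independent Shocks

Proposition 7 does not say in which direction $\theta$ crosses $1$. With iid shocks we can say more. Let

$$S(k)=f(k,\bar z)-k$$

be the consumption that keeps capital constant under the best shock. Consider the condition that $S$ has no valley where it is positive:

$$\text{if }0<k<k',\ S>0\text{ on }[k,k']\text{ and }S'(k')>0,\text{ then }S'(k)\ge0.\tag{4.3.1}$$

**Proposition 8** *If the shocks are iid and (4.3.1) holds, every viable interval that does not contain $0$ has a downcrossing in its interior.*

**Proof.** The intersection of a nested family of viable subintervals is viable, because $G$ has compact values. By Zorn's lemma we may assume that the interval $I=[a,b]$ is minimal. Lemma 6 gives $a<b$. In view of Proposition 7, it suffices to show that $\theta(b)<1$.

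With iid shocks, optimal choices depend on $(k,z)$ only through output. Let $a<x<b$. If $\min G(x,\bar z)\le x$, then $\min G(x,z)\le x$ for all $z$ by (3.0.2), and $[a,x]$ is viable. Minimality excludes this, so

$$G(x,\bar z)\subset(x,b]\qquad\text{for }a<x<b.\tag{4.3.2}$$

Letting $x\uparrow b$ gives $b\in G(b,\bar z)$. Also $S>0$ on $(a,b)$, and $S(a)>f(a,\underline z)-a\ge0$.

If $S'(b)\le0$, then $\theta(b)\le\beta f_1(b,\bar z)\le\beta<1$, and we are done.

If $S'(b)>0$, then $S>0$ on $I$, and (4.3.1) gives $S(x)<S(b)$ for $a\le x<b$. Take $z'<\bar z$ and $y'\in G(b,z')\cap I$, with consumption $c'$. There are two cases.

- If $f(b,z')\le f(a,\bar z)$, then $c'\le S(a)$.
- Otherwise $f(b,z')=f(x,\bar z)$ for some $x\in(a,b)$. Then $y'\in G(x,\bar z)$, and (4.3.2) gives $c'<S(x)$.

In both cases $c'<S(b)$. For $z'=\bar z$, choose $y'=b$. Lemma 4 at the triple $(b,\bar z,b)$ now gives $u'(S(b))>\theta(b)u'(S(b))$. Hence $\theta(b)<1$. ■

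## 4.4 The Counting Theorem

**Lemma 9** *Fix an optimal policy. The range of each ergodic distribution on $(0,\bar k]\times Z$ is viable. The ranges of distinct ones have disjoint interiors.*

**Proof.** Let $\mu$ have capital marginal $\mu_K$ and range $[a,b]$. Invariance gives

$$(\min q)\,\mu_K\otimes\nu\le\mu\le(\max q)\,\mu_K\otimes\nu.$$

Hence $g(k,z)\in[a,b]$ for $\mu_K\otimes\nu$-almost every $(k,z)$. Since $G$ has a closed graph, $G(a,z)$ and $G(b,z)$ meet $[a,b]$ for every $z$. So $[a,b]$ is viable, by (3.0.3) if $a<b$ and directly if $a=b$.

Let $h$ be the indicator of $[s,\bar k]\times B$, with $B\subset Z$ Borel. By the ergodic theorem and the bounds above, for $\mu_K$-almost every $k_0$ the time averages of $h(k_t,z_t)$ converge almost surely to $\int h\,d\mu$.

Any $x\in(a,b)$ lies between two such initial stocks. Both $g$ and $h$ are nondecreasing in $k$, so the averages along the path from $x$ have the same limit. If $x$ is also interior to the range of $\mu'$, then $\int h\,d\mu=\int h\,d\mu'$ for every such $h$. Thus $\mu=\mu'$. ■

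**Theorem 10** *Let Assumptions 1–5 hold, and let $g$ be any optimal policy.*

*(i) The range of every steady state has a crossing in its interior, and no crossing is interior to two ranges. The number of steady states is at most the number of crossings.*

*(ii) If the shocks are iid and (4.3.1) holds, the same is true with downcrossings in place of crossings.*

*(iii) Besides the steady states, there is at most one ergodic distribution on $(0,\bar k]\times Z$. If $\theta>1$ near $0$, statements (i) and (ii) remain true when it is counted with them.*

**Proof.** Parts (i) and (ii) follow from Lemma 9 and Propositions 7 and 8. Any other ergodic distribution has a range $[0,b]$ with $b>0$, and the interiors of two such ranges would overlap. By Proposition 7, $\theta<1$ somewhere in $(0,b]$. If $\theta>1$ near $0$, there is therefore a downcrossing in $(0,b)$. ■

Call the technology *S-shaped* if each of $\theta$ and $f_1(\cdot,\bar z)$ is strictly increasing up to some stock and strictly decreasing beyond it. Either piece may be empty. In case 4(b) this is the usual requirement that $\phi'$ rise and then fall.

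**Corollary 11** *Under Assumptions 1–4, with an S-shaped technology, every optimal policy has at most two steady states. If the shocks are iid it has at most one, and the largest golden rule is interior to its range.*

**Proof.** There are at most two golden rules, and only the largest can be a downcrossing. It remains to check (4.3.1). If $S'(k)<0<S'(k')$ with $k<k'$, then $k$ lies where $f_1(\cdot,\bar z)$ is increasing. So $S'<0$ on $(0,k]$, and $S(k)<0$. ■

Parts (i) and (ii) of Theorem 10, and the corollary, also hold when $u(0)=-\infty$, as with logarithmic utility, provided $V$ is finite and continuous at positive stocks. In that case optimal consumption is positive, so the conclusion of Lemma 5 is automatic. The other arguments, for intervals not containing $0$, are unchanged.

# 5 Applications

The first two applications turn the location of viable intervals into convergence theorems. The third shows that Theorem 10(i) is sharp, and that the uniqueness in Corollary 11 depends on independence.

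## 5.1 Global Stability with Markov Shocks

The next proposition adapts the splitting argument of [7].

**Proposition 12** *Let $a>0$, and let an optimal policy $g$ map $[a,\bar k]\times Z$ into $[a,\bar k]$. Suppose some point $x_0$ is interior to every viable subinterval of $[a,\bar k]$. Then $g$ has exactly one invariant distribution on $[a,\bar k]\times Z$. It is the law of $(X_t,z_t)$ for a stationary path $X_t$ that is a function of past shocks. Almost surely, $|k_t-X_t|\to0$ exponentially fast, uniformly in $k_0\in[a,\bar k]$.*

**Proof.** Put $g_-(k,z)=\min(G(k,z)\cap[a,\bar k])$. This function is lower semicontinuous, nondecreasing in $k$, and at most $g$. For each $x\in[a,x_0]$ some $z$ has $g_-(x,z)>x$, since otherwise $[a,x]$ would be viable.

Let $s$ be the supremum of the stocks reached from $a$ under $g_-$ by finite strings of shocks. If $s\le x_0$, choose $z$ with $g_-(s,z)>s$. Then $g_-(x,z)>s$ for all $x$ near $s$, a contradiction. So some string carries $a$ above $x_0$. By lower semicontinuity, all nearby strings do too, under $g_-$ and hence under $g$.

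The symmetric argument with $\max G$ gives an open set of strings that carry $\bar k$ below $x_0$. Adding shocks at the front, we may give both sets of strings the same length $\ell$.

Extend the stationary shocks to negative dates. The time-reversed chain has transition density at least $(\min q)^2/\max q$. So there is $p>0$ such that, given all later shocks, a block of length $\ell$ lies in each of the two sets with probability at least $p$.

Let $\psi_n$ map capital at date $-n\ell$ to capital at date $0$. For fixed $x$, the events

$$E_n=\{\psi_n(a)\le x<\psi_n(\bar k)\}$$

decrease with $n$. If $\psi_n(x_0)>x$, a preceding block of the first kind rules out $E_{n+1}$. If $\psi_n(x_0)\le x$, a block of the second kind does. Hence $P(E_n)\le(1-p)^n$. Integrating over $x$,

$$E[\psi_n(\bar k)-\psi_n(a)]\le\bar k(1-p)^n.$$

The nested intervals $[\psi_n(a),\psi_n(\bar k)]$ thus shrink almost surely to a point $X_0$. Define $X_t$ by shifting the shocks. By monotonicity, $g(X_t,z_t)$ lies in all the intervals that define $X_{t+1}$, so it equals $X_{t+1}$.

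By stationarity, the same estimate bounds the expected spread of all paths started at date $0$, once $n\ell$ periods have passed. The Borel–Cantelli lemma gives exponential convergence, and uniqueness of the invariant distribution follows. ■

**Theorem 13** *Let Assumptions 1–3 and 4(b) hold. Suppose that $\phi'(k)\to\infty$ as $k\to0$, and that $\phi'(k)=r^*$ has only one solution. Then every optimal policy has exactly one invariant distribution on $(0,\bar k]\times Z$, and it is a steady state. Almost surely, all paths from positive stocks converge exponentially fast to the same stationary path.*

**Proof.** We first show that there are arbitrarily small $a>0$ with $\min G(a,z)\ge a$ for all $z$. A bound of this kind for the concave model is due to Chatterjee and Shukayev [4].

If the claim fails, then for every small $k$ there are $z$ and $y\in G(k,z)$ with $y<k$. By (4.2.1), $y>0$. Since $\phi(k)/k\to\infty$, current consumption is at least $\underline z\phi(k)/2$, and next period's is at most $2\bar z\phi(k)$. Lemma 4 gives

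$$u'(\underline z\phi(k)/2)\ge\beta\underline z\,\phi'(y)\,u'(2\bar z\phi(k)).$$

With $C=4\bar z/\underline z$, it follows that $u'(x)\ge Cu'(Cx)$ for all small $x$. Then $xu'(x)$ is bounded away from zero along a geometric sequence tending to $0$. This contradicts $xu'(x)\le u(x)\to0$.

For each such $a$, every optimal policy maps $[a,\bar k]\times Z$ into $[a,\bar k]$. By Proposition 7, the golden rule is interior to every viable subinterval. Proposition 12 applies, and the stationary paths for different $a$ coincide because the intervals are nested. ■

This gives a stability theorem of the kind proposed in [17]. The marginal product may rise and fall any number of times, provided it meets $r^*$ only once.

## 5.2 The Critical Stock with Independent Shocks

**Theorem 14** *Let Assumptions 1–3 hold with iid shocks and an S-shaped technology. Suppose an optimal policy $g$ has a steady state $\mu$, with range $[a,b]$. Then there are a stationary path $X_t$, with $(X_t,z_t)$ distributed as $\mu$, and a critical stock $\kappa\in[0,a]$ depending on the shock sequence, such that almost surely:*

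*(i) if $k_0>\kappa$, then $|k_t-X_t|\to0$ exponentially fast;*

*(ii) if $k_0<\kappa$, then $\liminf k_t=0$.*

*If $f(k,\bar z)<k$ for all small $k>0$, then $k_t\to0$ in case (ii).*

**Proof.** Let $k^*\in(a,b)$ be the downcrossing. Modify $g$ at the stock $a$ by choosing $\max G(a,z)$ whenever $g(a,z)<a$. The new policy maps $[a,\bar k]\times Z$ into $[a,\bar k]$. It agrees with $g$ $\mu$-almost everywhere, so it preserves $\mu$. By Proposition 8, Proposition 12 applies to it with $x_0=k^*$.

A $g$-path from $k_0>a$ lies above a path from a $\mu_K$-typical stock. Almost surely it therefore never falls below $a$, and the modification does not affect it. By monotonicity and a countable choice of initial stocks and dates, almost surely every $g$-path that ever exceeds $a$ converges exponentially to $X_t$. Let $\kappa$ be the infimum of the initial stocks whose paths exceed $a$ at some date. This proves (i).

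For (ii), fix a rational $k_0$. Apply the conditional Borel–Cantelli lemma to a countable base of $K\times Z$. Almost surely, if $x$ is a limit point of $k_t$, then $(x,z)$ is a limit point of $(k_t,z_t)$ for every $z$. So $G(x,z)$ contains a limit point of $k_t$. Consequently, if $\liminf k_t>0$, the interval $[\liminf k_t,\limsup k_t]$ is viable and contains $k^*$.

When $k_0<\kappa$, the path never exceeds $a<k^*$, so $\liminf k_t=0$. Monotonicity extends this to all $k_0<\kappa$. Under the last hypothesis, a path that comes close enough to $0$ decreases from then on. ■

## 5.3 Poverty Traps Created by Persistence

Let the shock take the values $L=1$ and $H=1+d$. Let $p_z$ be the probability that the next shock is $H$ when the current one is $z$. The shocks are iid when $p_L=p_H$.

**Theorem 15** *Fix $\beta\in(0,1)$, probabilities $0<p_L<p_H<1$, and an integer $N\ge1$. For every sufficiently small $d>0$ there is an economy with $f(k,z)=z\phi(k)$, satisfying Assumptions 1–5, that has exactly $2N$ golden rules and in which every optimal policy has exactly $2N$ steady states. For $N=1$ the technology is S-shaped.*

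**Proof.** We first work with economies in which $u$ is only concave and $\phi$ only nondecreasing, both continuous. Call $[k_1,k_2]\subset(0,\bar k)$ a *trap* if

$$\min G(k_1,z)>k_1\quad\text{and}\quad\max G(k_2,z)<k_2\qquad\text{for both }z.$$

By Topkis's theorem, no optimal path leaves a trap. Traps also survive small uniform changes in $u$ and $\phi$. Indeed, the contraction property makes $V$ depend continuously on these data, so limits of optimal choices are optimal.

*Step 1: a piecewise linear economy.* Put

$$R=\frac1\beta,\quad\Delta=\frac{p_H-p_L}2,\quad A=1+\frac1{1-p_H},\quad B=\frac{2AR}{p_L},\quad w=1+\frac1{R-1}+\frac1{p_L}.$$

Given $b$, let $a=b-1$ and $k^\circ=b+w$. Define $m\in(a,b)$ by

$$A(m-a)-B(b-m)=(p_H+p_L)/2.$$

Let $\phi(0)=0$, and give $\phi$ the slopes

$$R(1-Ad)\text{ on }[0,m],\quad R(1+Bd)\text{ on }[m,b],\quad R\text{ on }[b,k^\circ],\quad0\text{ beyond }k^\circ.$$

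Choose $b$ so that $d\phi(b)=1-d$. Then $b$ is of order $1/d$. Fix $\bar k>(1+d)\phi(k^\circ)$.

Set $c^-=(1+d)\phi(a)-b$ and $c^+=\phi(b)-a$. For small $d$, $0<c^-<c^+$. Up to an additive constant, let

$$u(c)=c-\ell(c),\qquad\ell(c)=\tfrac12\max\{c-c^+,0\}+\Lambda\max\{c^--c,0\},$$

with $\Lambda$ chosen below.

The candidate plan invests $y_H=b$ in state $H$ and $y_L=a$ in state $L$. Our choices give

$$(1+d)\phi(b)-b=c^+-d,\qquad c^-+d\le\phi(a)-a\le c^-+(1+R)d.\tag{5.3.1}$$

So from any $k\in[a,b]$ this plan keeps consumption in $[c^-,c^+]$, where $\ell=0$.

Define the gain function $\Gamma_z(y)=\beta(1+p_zd)\phi(y)-y$. For small $d$, its slope lies in $[-Ad,-(A-1)d]$ on $[0,m]$. It is at least $Bd$ on $[m,b]$, equals $p_zd$ on $[b,k^\circ]$, and is $-1$ beyond. Moreover,

$$\Gamma_H(b)-\Gamma_H(a)=\Delta d+O(d^2),\qquad\Gamma_L(a)-\Gamma_L(b)=\Delta d+O(d^2).\tag{5.3.2}$$

This is where persistence enters: the two states rank $a$ and $b$ in opposite ways.

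Write $V(k,z)=z\phi(k)+C_z-D_z(k)$, where $C_z=\Gamma_z(y_z)+\beta E_zC_{z'}$ and $E_z$ is conditional expectation. The Bellman equation becomes

$$D_z(k)=\min_{0\le y\le z\phi(k)}\{\ell(z\phi(k)-y)+P_z(y)\},$$

$$P_z(y)=\Gamma_z(y_z)-\Gamma_z(y)+\beta E_zD_{z'}(y).$$

Substituting the first equation into the second gives $P=\mathcal TP$, where $\mathcal T$ is a monotone contraction.

*Step 2: a lower bound for $P$.* Let $\pi$ be the smallest of the four transition probabilities. Fix $\lambda\in(1,R)$ and an integer $n$ with $\beta\pi\lambda^n\ge2$. Put

$$x_1=\frac{\Delta}{4B},\qquad h(x)=\eta\,(\max\{x-x_1,0\})^n,$$

where $\eta>0$ makes $h$ $\frac12$-Lipschitz on $[0,Rw]$. None of these depends on $d$. For small $d$ we have $R(1-Ad)\ge\lambda$, $Bd\le\frac12$, and

$$\beta\pi\,h(\lambda x-(1+R)d)\ge2h(x)\ \text{ for }x\ge0,\qquad h(x)>Adx\ \text{ for }x\ge2x_1.\tag{5.3.3}$$

Now choose $\Lambda\ge1$ to be at least the Lipschitz constant of $h$ on $[0,Ra]$. Define

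$$r_H(y)=\begin{cases}d\min\{B(b-y),\Delta/2\},&y\le b,\\ h(\min\{y-b,Rw\}),&y\ge b,\end{cases}$$

$$r_L(y)=\begin{cases}h(a-y),&y\le a,\\ d\min\{(A-1)(y-a),\Delta/2\},&y\ge a.\end{cases}$$

We show that $\mathcal Tr\ge r$. Let $D^r\ge0$ be the minimum that defines $D$, with $r$ in place of $P$.

Each $r_z$ vanishes at $y_z$ and is monotone on either side. Over the distances used below, its slope is at most $\frac12$ to the right and at most $\Lambda$ in absolute value to the left. These are the slopes of $\ell$. Hence, if all investments with $\ell=0$ lie at least $t$ to the right of $y_z$, then $D^r_z\ge r_z(y_z+t)$. The same holds on the left.

Using (5.3.1), this gives, for $0<x\le w$,

$$D_H^r(b+x)\ge h(\lambda x-d),\qquad D^r_L(b+x)\ge d\min\{(A-1)Rx,\Delta/2\},$$

and for $0<x\le a$,

$$D_L^r(a-x)\ge h(\lambda x-(1+R)d),\qquad D^r_H(a-x)\ge d\min\{Bx,\Delta/2\}.$$

By the first part of (5.3.3), for both $z$,

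$$(\mathcal Tr)_z(b+x)\ge\Gamma_z(y_z)-\Gamma_z(b)-p_zdx+2h(x)+\beta(1-p_z)d\min\{(A-1)Rx,\Delta/2\},$$

$$(\mathcal Tr)_z(a-x)\ge\Gamma_z(y_z)-\Gamma_z(a)-Adx+2h(x)+\beta p_zd\min\{Bx,\Delta/2\}.$$

If $x\le2x_1$, the last terms are at least $dx$ and $2Adx$ respectively. If $x\ge2x_1$, then $h(x)>Adx$. In either case,

$$\begin{aligned}(\mathcal Tr)_z(b+x)&>\Gamma_z(y_z)-\Gamma_z(b)+h(x),\\(\mathcal Tr)_z(a-x)&>\Gamma_z(y_z)-\Gamma_z(a)+h(x).\end{aligned}\tag{5.3.4}$$

With (5.3.2), this gives $\mathcal Tr>r$ on $[0,a)$ and on $(b,k^\circ]$. Beyond $k^\circ$, $\mathcal Tr$ has slope $1$, so the inequality persists. On $[a,b]$, the slopes of $\Gamma_z$ and (5.3.2) give $\mathcal Tr\ge\Gamma_z(y_z)-\Gamma_z\ge r_z$.

It follows that $P\ge\mathcal Tr\ge r$, and $P_z(y)>0$ for $y\ne y_z$. In particular $D\ge0$. The candidate plan shows that $D\le0$ on $[a,b]$. Thus $D=0$ and $P_z=\Gamma_z(y_z)-\Gamma_z$ on $[a,b]$.

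*Step 3: two traps.* Let $x>0$ be small.

By (5.3.4), $P_z(y)>P_z(a)$ for $y<a$. If $k\ge a-x$, investing $a$ leaves consumption of at least $c^-$, so investing less cannot reduce $\ell$. Hence every optimal choice from $k\ge a-x$ is at least $a$.

At $k=b+x$ in state $H$, investing $b$ has $\ell=0$ and $P_H=0$, so it is the only optimal choice. In state $L$, investing $a+Rx$ has $\ell=0$ and $P_L\le ARdx$, whereas $P_L\ge\Delta d/2$ on $[b,\bar k]$. So every optimal choice is below $b$. Thus $[a-x,b+x]$ is a trap.

Next, $u(c)\le(c+c^+)/2$, with equality for $c\ge c^+$. The value of any plan from $(k,z)$ is therefore at most

$$\frac12\Big[z\phi(k)+\frac{c^+}{1-\beta}+E\sum_{t\ge0}\beta^t\Gamma_{z_t}(k_{t+1})\Big].$$

Optimal plans from $k\ge a$ stay in $[a,\bar k]$. On that interval $k^\circ$ is the only maximizer of each $\Gamma_z$, because $p_Lw>1$. Since $(R-1)w>1$, we also have $\phi(k^\circ)-k^\circ>c^+$. So for $k$ near $k^\circ$, investing $k^\circ$ forever attains the bound, and $G(k,z)=\{k^\circ\}$. Thus $[k^\circ-x,k^\circ+x]$ is a second trap, disjoint from the first.

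Consumption is bounded away from zero on both traps. They have length at most $2$, while $\phi(k)-k$ is of order $1/d$ there.

*Step 4: more traps.* Normalize $u(0)=0$. Suppose $(\tilde u,\tilde\phi)$ is a piecewise linear economy on $[0,\tilde k]$ with $2j$ disjoint traps and $(1+d)\tilde\phi(\tilde k)<\tilde k$. For large $s$, define on $[0,s\bar k]$

$$\hat\phi(k)=\tilde\phi(\min\{k,\tilde k\})+s\,\phi\big(\max\{k-\tilde k,0\}/s\big),\qquad\hat u(c)=\tilde u(\min\{c,\tilde k\})+u(c/s).$$

No feasible path leaves $[0,\tilde k]$. There the new economy is a small perturbation of the old one, so the $2j$ traps survive.

Measured in units of $s$, the economy with technology $\hat\phi$ and utility $u(c/s)$ is a small perturbation of that in Step 1. It has two traps above $\tilde k$, on which consumption exceeds $\tilde k$. Its optimal plans from these traps also maximize the first term of $\hat u$ in every period. Adding that term therefore does not change them.

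So $(\hat u,\hat\phi)$ has $2j+2$ disjoint traps. By induction we obtain an economy with $2N$ disjoint traps, in which the slope of the technology rises and falls $N$ times.

*Step 5: smoothing.* Approximate utility uniformly by a function satisfying Assumption 1. Approximate the technology uniformly by a smooth $\phi$ with $\phi(0)=0$, whose derivative is positive and alternately strictly increasing and strictly decreasing on $2N$ consecutive intervals. The traps survive, and by Lemma 3 there are at most $2N$ golden rules.

Fix an optimal policy and a trap $J$. Distributions on $J\times Z$ with the stationary shock marginal correspond to pairs of distributions on $J$. These form a complete lattice under first-order stochastic dominance, and one step of the chain preserves the order. Tarski's theorem gives an invariant distribution on $J\times Z$, and hence an ergodic one.

There are thus at least $2N$ steady states. By Theorem 10, there are exactly $2N$ steady states and exactly $2N$ golden rules. ■

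For $N=1$, Theorem 10 places the lower steady state around the smaller golden rule, where the technology is convex. In the piecewise linear economy the mechanism is visible. A good shock predicts good shocks and makes the lumpy investment from $a$ to $b$ worthwhile. A bad shock makes it worthwhile to liquidate. Consumption is then highest on the date of liquidation, which Proposition 8 shows cannot happen under independent shocks.

Three questions are left open. The utility function in Theorem 15 is built for the purpose, and we do not know whether two steady states can occur with an S-shaped technology and constant relative risk aversion. When $\theta<1$ near $0$, Theorem 10(iii) allows one more ergodic distribution whose range reaches $0$, and we have not studied its existence. Finally, Assumption 3 excludes shocks whose conditional support moves with the current shock.

# 6 Appendix: Mathematical Terminology

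A transition function $Q$ is *stochastically increasing* if $\int h(z')Q(z,dz')$ is nondecreasing in $z$ for every bounded nondecreasing $h$. An invariant distribution is *ergodic* if the stationary chain it generates is ergodic. Every invariant distribution is a mixture of ergodic ones.

*Jentzsch's theorem.* Let $T$ be an integral operator on the continuous functions on a compact set, with a continuous, strictly positive kernel with respect to a probability of full support. Then its spectral radius is an eigenvalue with a strictly positive continuous eigenfunction. For any continuous $h>0$, the spectral radius lies between $\min(Th/h)$ and $\max(Th/h)$.

*Topkis's theorem* [22], in the form used here. If $u$ is continuous and concave and $W$ is continuous, the least and greatest maximizers of $u(x-y)+\beta W(y)$ over $0\le y\le x$ are nondecreasing in $x$.

*Tarski's theorem.* An order-preserving map of a complete lattice into itself has a fixed point.

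*The conditional Borel–Cantelli lemma.* Let the events $A_t$ be adapted to a filtration $\mathcal F_t$. Almost surely, infinitely many of them occur if and only if $\sum_tP(A_t\mid\mathcal F_{t-1})=\infty$.
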